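\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SBV}{\mathrm{SBV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leg}{Leg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Nonsmooth Herglotz variational principle with corners and infinitely many impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
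\maketitle

\begin{abstract}
The Herglotz principle for action-dependent Lagrangians with collisions is known for piecewise $C^2$ curves that hit a smooth wall once. For Lagrangians with positive definite Hessian in the velocities, we prove it for all Lipschitz curves in a locally polyhedral set of any dimension. Sliding, corners and accumulating impacts are allowed, and no sign is imposed on the reaction. The main point is a regularity theorem: stationarity alone forces the velocity to have bounded variation without Cantor part, with a bound on the total impulse that does not depend on the number of impacts. Under standard growth conditions, we also show that any two points of a compact connected region with corners are joined by infinitely many critical curves. A billiard with nonlinear dissipation illustrates the results.
\end{abstract}

\section{Introduction}

Many mechanical systems lose energy through friction and also collide with the walls that confine them. The first effect has a variational description if the Lagrangian is allowed to depend on the action, as proposed by Herglotz \cite{Herglotz,deLeonLainz,Cannarsa}. The second has one if time is varied together with position, as in the work of Fetecau, Marsden, Ortiz and West \cite{Fetecau}. L\'opez-Gord\'on, Colombo and de Le\'on combined the two ideas in \cite[Theorem 1]{source}. They consider a piecewise $C^2$ curve with a single singularity, located on a smooth wall. Such a curve is critical exactly when it solves the Herglotz equations before and after the impact, and the impact preserves the energy and the tangential momentum. Later work on variational collisions has incorporated nonholonomic constraints and discretizations \cite{Anahory,Rodriguez}; see also \cite{thesis}.

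In these principles the structure of the motion is an assumption. A trajectory may nevertheless slide along a wall, reach a corner, or undergo infinitely many impacts in finite time, even if all the data are smooth \cite[Section 24.3]{Hormander}. Such motions are usually described by equations involving measures. There the velocity has bounded variation either by definition \cite{Ballard} or because the reaction has a sign \cite{Benci,Marino}. Stationarity provides no sign, since the variations are tangent to the walls. It is therefore unclear whether a critical curve even has the one-sided velocities needed to write an impact law.

The closest results we know come from geometry. For varifolds, stationarity under vector fields tangent to the boundary controls the full first variation. This holds at smooth boundaries \cite{Gruter} and, by a theorem of Edelen and Li \cite{Edelen}, for hypersurfaces in domains modelled on convex polyhedra. For curves, the latter result concerns Riemannian length in dimension two. Lebeau \cite{Lebeau} and Vasy \cite{Vasy} studied generalized rays on Riemannian manifolds with corners, obtaining compactness and Lipschitz estimates for the tangential momenta. Finally, the number of reflections is known to be locally finite for flat or dispersing walls, both in Euclidean spaces \cite{Sinai,BFK,FKM} and, recently, in normed spaces \cite{BarinovIvanov,Barinov}. Finiteness fails for general walls and forces.

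In this paper we show that the sum of the impulses is always finite, and uniformly bounded. This gives a nonsmooth Herglotz principle with no assumption on the set of contact times (Theorem \ref{thm_main}). It holds in every dimension, for every Lagrangian with positive definite Hessian in the velocities, and for curved walls that may meet at non-convex or non-simple corners or have higher codimension. To our knowledge, the regularity statement is new even when the Lagrangian does not depend on the action. We also prove that the enlarged principle has infinitely many solutions with given endpoints (Theorem \ref{thm_existence}). Earlier theorems of this type concern action-independent Lagrangians on closed manifolds \cite{Serre,AF} or in convex billiards \cite{Degiovanni}.

Section \ref{sec_principle} contains the principle, its unilateral and Hamiltonian forms, and two examples on the role of the hypotheses. Critical curves are constructed in Section \ref{sec_existence}. Section \ref{sec_billiard} treats a dissipative billiard, and Section \ref{sec_conclusions} lists some open questions.

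\section{Herglotz principle for curves with arbitrary contacts}\label{sec_principle}

\subsection{Admissible configurations and variations}

Let $Q$ be a smooth manifold of dimension $n\geq1$, which we embed in a Euclidean space in order to measure velocities. Let $L\colon TQ\times\RR\to\RR$ be a smooth Lagrangian. We write $L_q,L_v,L_z$ for the partial derivatives of $L(q,v,z)$, and $E_L=L_v\cdot v-L$ for its energy. We call $L$ \emph{positive definite} if the matrix $L_{vv}$ is positive definite everywhere.

The admissible configurations form a closed set $C\subset Q$, partitioned into submanifolds called \emph{strata}. For $q\in C$, let $D_q\subset T_qQ$ be the tangent space of the stratum through $q$.

\begin{definition}
The set $C$ is \emph{locally polyhedral} if it is covered by charts of $Q$, called \emph{adapted}, in each of which
\begin{enumerate}
\item[(P1)] the subspaces $D_q\subset\RR^n$ form a finite family;
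\item[(P2)] $D_q\subset D_{q'}$ whenever $q'\in C$ is sufficiently close to $q\in C$;
\item[(P3)] $q\in D_q$ for every $q\in C$.
\end{enumerate}
\end{definition}

These conditions hold for manifolds with boundary or corners, and for any set locally diffeomorphic to a polyhedron, convex or not, stratified by its open faces. They also hold for $\RR^n$ stratified by finitely many linear subspaces and their intersections, such as the collision subspaces of a system of point masses.

Fix $q_1,q_2\in C$, $z_0\in\RR$ and $T>0$. The \emph{path space} $\Omega$ consists of the Lipschitz curves $q\colon[0,T]\to C$ from $q_1$ to $q_2$ for which the solution of
\[
 \dot z=L(q,\dot q,z),\qquad z(0)=z_0,
\]
exists on $[0,T]$. The \emph{action} is $\A(q)=z(T)$. Along $\chi=(q,\dot q,z)$ we put
\[
 p=L_v,\qquad f=L_q+L_z\,p,\qquad \mu(t)=\exp\Big(-\int_0^tL_z\,\dd t'\Big).
\]

As in \cite{Fetecau,source}, a curve is varied by writing it as $c_q\circ c_t^{-1}$, where $c_t$ is an increasing reparametrization of $[0,T]$. Its action is then $Z(T)$, where
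\begin{equation}\label{eq_Z}
 Z'=L\big(c_q,\,c_q'/c_t',\,Z\big)\,c_t',\qquad Z(0)=z_0 .
\end{equation}
A \emph{variation} of $q$ is a pair $(\theta,u)$ formed by a Lipschitz function and a Lipschitz vector field along $q$, both vanishing at $0$ and $T$. Linearizing \eqref{eq_Z} at $(c_t,c_q)=(\mathrm{id},q)$ in the direction $(\theta,u)$ gives $\dot\varphi=L_z\varphi+L_q\cdot u+p\cdot\dot u-E_L\dot\theta$ with $\varphi(0)=0$. Hence the first variation of the action is
\begin{equation}\label{eq_first}
 \dd\A_q(\theta,u)=\frac1{\mu(T)}\int_0^T\mu\,\big(L_q\cdot u+p\cdot\dot u-E_L\,\dot\theta\big)\,\dd t .
\end{equation}

\begin{definition}
A variation is \emph{admissible} if $u(t)\in D_{q(t)}$ for all $t$. The curve $q$ is \emph{critical} if $\dd\A_q$ vanishes on all admissible variations. A variation is \emph{ambient} if $\theta$ is smooth and $u(t)=X(t,q(t))$, where $X$ is a smooth, compactly supported, time-dependent vector field on $Q$ that is tangent to the strata and vanishes at $t=0,T$.
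\end{definition}

For a function $g$ on an open set $J\subset\RR$, let $\Var(g;J)$ be the total mass of its distributional derivative. On an interval, $g$ belongs to $\SBV$ if this derivative is the sum of an integrable function, denoted $\dot g$ or $\dd g/\dd t$, and an absolutely summable series of Dirac masses \cite{AFP}. Such a function has one-sided limits $g^\pm$ everywhere, and it is absolutely continuous if it has no jumps. Smooth functions of $\SBV$ functions are $\SBV$, and the chain rule holds almost everywhere. We shall also use that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

\subsection{Herglotz principle for Lipschitz curves}

\begin{theorem}[Herglotz principle with arbitrary contacts]\label{thm_main}
Let $C$ be locally polyhedral and let $L$ be positive definite. For $q\in\Omega$, the following are equivalent.
\begin{enumerate}
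\item[(a)] The curve $q$ is critical.
\item[(b)] $\dd\A_q$ vanishes on all ambient variations.
\item[(c)] The velocity $\dot q$ belongs to $\SBV(0,T)$. For almost every $t$,
\begin{equation}\label{eq_herglotz}
 \Big(\frac{\partial L}{\partial q^i}-\frac{\dd}{\dd t}\frac{\partial L}{\partial\dot q^i}+\frac{\partial L}{\partial\dot q^i}\frac{\partial L}{\partial z}\Big)v^i=0\qquad\text{for all }v\in D_{q(t)},
\end{equation}
and for every $t\in(0,T)$,
\begin{equation}\label{eq_impact}
 p^-\cdot v=p^+\cdot v\quad\text{for all }v\in D_{q(t)},\qquad E_L^-=E_L^+ .
\end{equation}
\end{enumerate}
In that case $\mu E_L$ is constant. Moreover, for each compact set $\mathcal K\subset TQ\times\RR$ there is a constant $K$, independent of $T$, $q_1$, $q_2$ and $z_0$, such that every critical curve with $\chi(t)\in\mathcal K$ almost everywhere satisfies
\begin{equation}\label{eq_total}
 \int_0^T|\ddot q|\,\dd t+\sum_{0<t<T}|\dot q^+(t)-\dot q^-(t)|\leq K(1+T).
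\end{equation}
\end{theorem}

\begin{proof}
Ambient variations are admissible, so (a) implies (b).

Assume (b), with $\chi(t)\in\mathcal K$ almost everywhere. Fix an adapted chart and a compact subset $B$ of its domain. Let $\mathcal F$ be the finite family formed by $\RR^n$ and all intersections of subspaces $D_q$. In Steps 1--5 we prove the following statement.

\smallskip
\emph{Claim. Let $F\in\mathcal F$, and let $J\subset(0,T)$ be an open interval such that $q(t)\in B$ and $F\subset D_{q(t)}$ for all $t\in J$. Then $\dot q\in\SBV(J)$ and}
\begin{equation}\label{eq_claim}
 \Var(\dot q;J)\leq K\Big(|J|+\esssup_J\dist(\dot q,F)\Big).
\end{equation}

Here and below, $K$ denotes constants depending only on $L$, $C$, $\mathcal K$, the chart and $B$. The same applies to the constants implicit in $O(\cdot)$ and in the two-sided comparison $\asymp$. We use the Euclidean structure of the chart and write $q=x+y$, with $x\in F$ and $y\in F^\perp$.

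\smallskip
\emph{Step 1: balance laws.}
Let $t_0\in J$. By (P2), the constant vector fields with values in $F$ are tangent to the strata near $q(t_0)$. By (P3), so is the vector field $y=q-x$. After multiplication by cutoff functions of $t$ and $q$, these fields give ambient variations. Insert them in \eqref{eq_first}, as well as the variations with $u=0$. With $P=p|_F$, we obtain
\begin{equation}\label{eq_balance}
 \dot E_L=L_zE_L,\qquad \dot P=f|_F,\qquad \frac{\dd}{\dd t}(p\cdot y)=p\cdot\dot y+f\cdot y
\end{equation}
in the sense of distributions near $t_0$, and hence on $J$. The right-hand sides are bounded. We may therefore regard $E_L$, $P$ and $p\cdot y$ as Lipschitz functions.

\smallskip
\emph{Step 2: the normal energy.}
Let $r$ exceed all speeds occurring in $\mathcal K$ over $B$. Choose a smooth $\beta$ with values in $[0,1]$, equal to $1$ on $[0,2r]$ and to $0$ on $[3r,\infty)$. Choose a smooth convex $\psi$ that vanishes on $(-\infty,r^2]$ and has $\psi'=1$ on $[4r^2,\infty)$. Replacing $L$ by
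\begin{equation}\label{eq_truncation}
 \beta(|v|)\,L+a\,\psi(|v|^2)
\end{equation}
does not affect \eqref{eq_balance}. For a large constant $a$, it gives $K^{-1}\leq L_{vv}\leq K$ for all $v$ and all $(q,z)$ near the compact set under consideration. Then the Routhian
\[
 R(q,z,P,w)=\min_{\xi\in F}\big[L(q,\xi+w,z)-P\cdot\xi\big],\qquad w\in F^\perp,
\]
is smooth by the implicit function theorem. Its Hessian $R_{ww}$ is a Schur complement of $L_{vv}$, so $K^{-1}\leq R_{ww}\leq K$.

Abbreviate $R(t,w)=R(q(t),z(t),P(t),w)$. This function and its partial derivatives in $(q,z,P,w)$ are Lipschitz in $t$, uniformly for bounded $w$. For almost every $t$, the minimum at $w=\dot y$ is attained at $\xi=\dot x$. Thus
\begin{equation}\label{eq_envelope}
 R=L-P\cdot\dot x,\quad R_w=p|_{F^\perp},\quad R_P=-\dot x,\quad R_q=L_q,\quad R_z=L_z\qquad\text{at }w=\dot y .
\end{equation}
Define
\[
 \ell(t,w)=R(t,w)-R(t,0)-R_w(t,0)\cdot w,\qquad \pi=p|_{F^\perp}-R_w(t,0),\qquad e=E_L+R(t,0).
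\]
By Taylor's formula, $\partial_t\ell=O(|w|^2)$ for bounded $w$. Omitting $t$ from the notation, the Weierstrass function of $\ell$ satisfies
\[
 \mathcal E(w,w'):=\ell(w')-\ell(w)-\ell_w(w)\cdot(w'-w)\asymp|w-w'|^2 .
\]
From \eqref{eq_envelope} we get, almost everywhere,
\begin{equation}\label{eq_e}
 \pi=\ell_w(\dot y),\qquad e=\pi\cdot\dot y-\ell(\dot y)=\mathcal E(\dot y,0)\asymp|\dot y|^2 .
\end{equation}

The function $e$ is Lipschitz. When differentiating $R(t,0)$, we may evaluate $R_q,R_z,R_P$ at $w=\dot y$ instead of $w=0$, with an error $O(|\dot y|)$. Hence \eqref{eq_balance} and \eqref{eq_envelope} give
\[
 \dot e=L_zE_L+L_q\cdot\dot q+L_zL-f\cdot\dot x+O(|\dot y|)=f\cdot\dot y+O(|\dot y|).
\]
Together with the last equation in \eqref{eq_balance}, this yields
\begin{equation}\label{eq_normal}
 \dot e=O(\sqrt e),\qquad \frac{\dd}{\dd t}(\pi\cdot y)=\pi\cdot\dot y+O(|y|).
\end{equation}
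Differentiating $\sqrt{e+\varepsilon}$ and letting $\varepsilon\to0$, we see that $s=\sqrt e$ is $K$-Lipschitz. The function $\xi_0(t)=-R_P(t,0)$ is also $K$-Lipschitz. Put $g=\dot q-\xi_0$. By \eqref{eq_envelope} and \eqref{eq_e},
\begin{equation}\label{eq_g}
 \dist(\dot q,F)=|\dot y|\asymp s,\qquad |g|\leq Ks\qquad\text{almost everywhere.}
\end{equation}
It suffices to show that $g\in\SBV(J)$ and to bound $\Var(g;J)$ by the right-hand side of \eqref{eq_claim}.

\smallskip
\emph{Step 3: the turning angle around $F$.}
For $\sigma>0$, call an interval $I\subset J$ \emph{$\sigma$-short} if $\sigma/2\leq s\leq2\sigma$ on $I$ and $|I|\leq\delta\sigma$. Here $\delta>0$ is a small constant with the same dependence as $K$. Note that $\sigma\leq K$. We show that $y$ vanishes at most once on such an interval, and that the spherical curve $\omega=y/|y|$ has total length at most $K$ on the rest of it.

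We may assume that $I$ is compact. Let $t_0$ minimize $|y|$ on $I$, and put
\[
 \tau=t-t_0,\qquad \tau_1=|y(t_0)|/\sigma,\qquad \bar v=y/\tau .
\]
For $|\tau|>\tau_1$ we have $|\bar v|\leq K\sigma$ and $\tau\,\dd\bar v/\dd t=\dot y-\bar v$. On that range consider the locally Lipschitz function
\[
 G=\tau\,\ell(t,\bar v)-\pi\cdot y+\tau e .
\]
By \eqref{eq_e}, $G=\tau\,\mathcal E(\dot y,\bar v)$ almost everywhere. In particular, $\tau G\geq0$ and $|G|\leq K\sigma^2|\tau|$. By \eqref{eq_e} and \eqref{eq_normal},
\begin{align*}
 \dot G&=\ell(\bar v)+\ell_w(\bar v)\cdot(\dot y-\bar v)-\pi\cdot\dot y+e+O(\sigma|\tau|)\\
 &=-\mathcal E(\bar v,\dot y)+O(\sigma|\tau|)\leq K\sigma|\tau| .
\end{align*}
Integrate over $(\tau_1,\tau)$ if $\tau>0$, and over $(\tau,-\tau_1)$ if $\tau<0$. In both cases $|G|\leq K(\sigma^2\tau_1+\sigma\tau^2)$. Therefore
\begin{equation}\label{eq_decay}
 |\dot y-\bar v|\leq K\sigma\Big(\sqrt{\tau_1/|\tau|}+\sqrt{|\tau|/\sigma}\Big)\qquad\text{for almost every }|\tau|>\tau_1 .
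\end{equation}

Recall that $|\dot y|\asymp\sigma$ and $|\tau|\leq\delta\sigma$. For a large constant $\Lambda\geq1$ and a small $\delta$, \eqref{eq_decay} gives $|\bar v|\geq\sigma/K$ when $|\tau|>\Lambda\tau_1$. On this range $y\neq0$ and
\[
 |\dot\omega|\leq\frac{|\dot y-\bar v|}{|\tau|\,|\bar v|}\leq K\big(\tau_1^{1/2}|\tau|^{-3/2}+\sigma^{-1/2}|\tau|^{-1/2}\big).
\]
The integral of the right-hand side over this range is at most $K$. If $\tau_1=0$, we are done. If $\tau_1>0$, then $y$ never vanishes and $|\dot\omega|\leq K\sigma/|y(t_0)|=K/\tau_1$. So the range $|\tau|\leq\Lambda\tau_1$ contributes at most $2\Lambda K$.

\smallskip
\emph{Step 4: induction on short intervals.}
We prove the Claim by descending induction on $\dim F$. If $F=\RR^n$, then $g=0$ and there is nothing to prove. Suppose that $F\neq\RR^n$ and that the Claim holds for the members of $\mathcal F$ of larger dimension.

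For a unit vector $\omega_0\in F^\perp$, let $F(\omega_0)$ be the smallest member of $\mathcal F$ containing $F$ and $\omega_0$. Since $\mathcal F$ is finite, $\omega_0$ has a neighborhood in the unit sphere of $F^\perp$ that meets only those members of $\mathcal F$ which contain $\omega_0$. By (P3), $D_{q(t)}$ contains $q(t)$. As it also contains $F$, it contains $\omega(t)$. Hence $F(\omega_0)\subset D_{q(t)}$ whenever $\omega(t)$ lies in that neighborhood.

Fix a Lebesgue number for this cover of the sphere. By Step 3, we can remove at most $K$ points from an open $\sigma$-short interval $I$ so that, on each remaining interval $I'$, the curve $\omega$ is defined and stays in one of the neighborhoods. The induction hypothesis applies to $I'$ and $F(\omega_0)$. Since $\dist(\dot q,F(\omega_0))\leq|\dot y|\leq K\sigma$ and $|I'|\leq\delta\sigma$, it gives $g\in\SBV(I')$ and $\Var(g;I')\leq K\sigma$. By \eqref{eq_g}, the jump of $g$ at each removed point is at most $K\sigma$. We conclude that
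\begin{equation}\label{eq_short}
 g\in\SBV(I),\qquad\Var(g;I)\leq K\sigma .
\end{equation}

\smallskip
\emph{Step 5: summation.}
We may assume that $\delta$ was chosen with $\delta\operatorname{Lip}(s)\leq1$. For each $t$ in the open set $U=\{t\in J:s(t)>0\}$, the interval
\[
 I_t=\{t'\in J:|t'-t|<\delta s(t)/2\}
\]
is then $s(t)$-short and contained in $U$. If $I_t=J$ for some $t$, the Claim follows from \eqref{eq_short} and \eqref{eq_g}.

Otherwise $|I_t|\geq\delta s(t)/2$, and so $\Var(g;I_t)\leq K|I_t|$, for all $t\in U$. Each compact subset of $U$ is covered by finitely many intervals $I_t$, with no point lying in more than two of them. Thus $\Var(g;U)\leq K|J|$, and $g$ is $\SBV$ on every component of $U$.

By \eqref{eq_g}, $g$ vanishes almost everywhere on $J\setminus U$, and it tends to zero at every endpoint of a component of $U$ that lies in $J$. Restricting $g$ to a component and extending by zero therefore creates no new jump in $J$. The function $g$ is the sum of these extensions, and the series of their derivatives converges in total variation. Hence $g\in\SBV(J)$ and $\Var(g;J)\leq K|J|$. The Claim is proved.

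\smallskip
\emph{Step 6: (b) implies (c) and \eqref{eq_total}.}
The points of $C$ lying under $\mathcal K$ form a compact set. Cover it by the interiors of finitely many sets $B$ as above. Since the speed is bounded, $[0,T]$ splits into at most $K(1+T)$ intervals, each mapped into one such $B$. On each of them apply the Claim, with $F$ the smallest member of $\mathcal F$. The jumps at the dividing points are bounded by $K$. This gives $\dot q\in\SBV(0,T)$ and \eqref{eq_total}.

In an adapted chart, the set $\{t:F\subset D_{q(t)}\}$ is open by (P2), and \eqref{eq_balance} holds on it. Taking for $F$ each of the finitely many values of $D_{q(t)}$, we obtain \eqref{eq_herglotz} and \eqref{eq_impact}.

\smallskip
\emph{Step 7: (c) implies (a).}
In an adapted chart, (P3) gives $q(t)\in F$ on the set $\{t:D_{q(t)}=F\}$, so $\dot q(t)\in F$ almost everywhere on this set. By (P1), $\dot q(t)\in D_{q(t)}$ for almost every $t$. The energy is $\SBV$ and has no jumps. By \eqref{eq_herglotz},
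\[
 \dot E_L=(\dot p-f)\cdot\dot q+L_zE_L=L_zE_L .
\]
Thus $\mu E_L$ is constant, and $\theta$ does not contribute to \eqref{eq_first}. Integrating the other terms by parts, we find
\begin{equation}\label{eq_reaction}
 \dd\A_q(\theta,u)=-\frac1{\mu(T)}\int_{(0,T)}\mu\,u\cdot\dd\rho,\qquad
 \rho=(\dot p-f)\,\dd t+\sum_t(p^+-p^-)\,\boldsymbol\delta_t ,
\end{equation}
where $\boldsymbol\delta_t$ is the Dirac mass at $t$. By \eqref{eq_herglotz} and \eqref{eq_impact}, the integral vanishes for every admissible variation.
\end{proof}

The idea of bounding a spherical projection and then arguing by induction goes back to Sinai's work on Euclidean polyhedral angles \cite{Sinai}. The function $G$ is an anisotropic analogue of the quantity $t|\dot y-y/t|^2$ used in $N$-body scattering \cite{Graf}. Ambient variations are standard for free boundary problems \cite{Gruter,Edelen}.

\begin{remark}
Positive definiteness was used only in Steps 2--5. If $\dot q$ is known beforehand to be $\SBV$, the equivalence of (a), (b) and (c) holds for every smooth $L$. For a piecewise $C^2$ curve that meets a smooth boundary at one instant, this is \cite[Theorem 1]{source}.
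\end{remark}

Neither hypothesis of Theorem \ref{thm_main} can be dropped.

\begin{example}
The Lagrangian $L=\dot x\dot y$ on the half-plane $\{y\geq0\}$ is regular but indefinite. Along a curve $(x(t),0)$ we have $p=(0,\dot x)$ and $E_L=0$, and admissible variations have no $y$-component. By \eqref{eq_first}, the curve is critical for every Lipschitz function $x$. Its velocity need not have bounded variation.
\end{example}

\begin{example}
Stratify $\{(a,b,x,y)\in\RR^4:1<a<b\}$ by the five pairwise transverse walls $x=0$, $y=0$, $y=x$, $y=ax$, $y=bx$ and their common intersection $S=\{x=y=0\}$. Let $X$ be a smooth vector field tangent to the strata. At a point of $S$, the derivative of $(X^x,X^y)$ with respect to $(x,y)$ preserves three distinct lines, so it is a scalar matrix. Tangency to the fourth wall means that $X^y-aX^x=xX^a$ on it. To first order in $x$, this gives $X^a=0$ on $S$. Likewise $X^b=0$ on $S$, so $X$ vanishes there. For $L=\frac12|v|^2$, every Lipschitz curve of constant speed in $S$ therefore satisfies (b), however irregular its direction.
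\end{example}

Because \eqref{eq_total} does not involve the number of impacts, one can pass to the limit in the principle.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm_main}, let $q^{(k)}\in\Omega$ be critical curves whose lifts $\chi^{(k)}$ take values in a fixed compact set. Then a subsequence converges uniformly to a critical curve, and its velocities converge almost everywhere.
\end{corollary}

\begin{proof}
By \eqref{eq_total} and the theorems of Helly and Arzel\`a--Ascoli, along a subsequence $\dot q^{(k)}$ converges almost everywhere and $(q^{(k)},z^{(k)})$ converges uniformly. The equation $\dot z=L$ and condition (b) pass to the limit by dominated convergence.
\end{proof}

\subsection{Unilateral constraints and Hamiltonian equations}

Suppose now that
\begin{equation}\label{eq_C}
 C=\{q\in Q:h_1(q)\geq0,\dots,h_m(q)\geq0\},
\end{equation}
where the $h_j$ are smooth and, at each point of $C$, the differentials of those that vanish are linearly independent. We stratify $C$ according to which $h_j$ vanish. For a critical curve, the reaction $\rho$ in \eqref{eq_reaction} annihilates $D_{q(t)}$. It can thus be written uniquely as $\rho=\sum_j\lambda_j\,\dd h_j$, where $\lambda_j$ is a finite signed measure concentrated on $\{t:h_j(q(t))=0\}$. The motions in which the walls only push are selected by a reversed variational inequality, of the kind used in \cite{Marino} for smooth billiards.

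\begin{proposition}[Unilateral Herglotz principle]\label{prop_unilateral}
Let $L$ be positive definite and $q\in\Omega$. Call a variation \emph{inward} if $\dd h_j(u(t))\geq0$ whenever $h_j(q(t))=0$. Then $\dd\A_q\leq0$ on all inward variations if and only if $q$ satisfies condition (c) of Theorem \ref{thm_main} and $\lambda_j\geq0$ for all $j$.
\end{proposition}

\begin{proof}
An admissible variation and its opposite are both inward, so either condition implies that $q$ is critical. By \eqref{eq_reaction},
\[
 \mu(T)\,\dd\A_q(\theta,u)=-\sum_j\int\mu\;\dd h_j(u)\;\dd\lambda_j .
\]
This is nonpositive on inward variations if all $\lambda_j\geq0$. Conversely, suppose that $h_j(q(t_0))=0$. Near $q(t_0)$, choose a vector field $X$ with $\dd h_j(X)=1$ and $\dd h_i(X)=0$ for the other constraints vanishing at $q(t_0)$. Testing with $u=\phi\,X(q)$, where $\phi\geq0$ is supported near $t_0$, gives $\lambda_j\geq0$ near $t_0$.
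\end{proof}

If the Legendre transform $\Leg(q,v,z)=(q,L_v,z)$ is a diffeomorphism, the Hamiltonian $H=E_L\circ\Leg^{-1}$ satisfies $H_p=v$, $H_q=-L_q$ and $H_z=-L_z$. Theorem \ref{thm_main} then says that $q$ is critical exactly when $p\in\SBV$, the equations
\[
 \dot q=H_p,\qquad \dot z=p\cdot H_p-H,\qquad (\dot p+H_q+H_z\,p)|_{D_q}=0
\]
hold almost everywhere, and $(p^+-p^-)|_{D_q}=0$ and $H^+=H^-$ at all times.

\section{Existence of critical curves}\label{sec_existence}

We now construct critical curves by a minimax argument. The topological input is Serre's theorem \cite{Serre}, and the truncation of the Lagrangian follows an idea of Abbondandolo and Figalli \cite{AF}. In place of a gradient flow we deform curves by ambient vector fields, as in the tightening procedure for varifolds \cite{Pitts}.

\begin{theorem}\label{thm_existence}
Let $C$ be compact, connected and of the form \eqref{eq_C}. Let $L$ be positive definite, with $|L_z|\leq\kappa$ for some constant $\kappa$, and with $L(q,v,0)/|v|\to\infty$ as $|v|\to\infty$, uniformly for $q\in C$. Then, for all $q_1,q_2\in C$, $z_0\in\RR$ and $T>0$, the space $\Omega$ contains critical curves of arbitrarily large action.
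\end{theorem}

\begin{proof}
\emph{Step 1: truncation.}
We may replace $Q$ by a relatively compact neighborhood of $C$. Choose $b\geq0$ with $L(q,v,0)\geq|v|-b$ over $C$. For $r>0$, let $L^r$ be obtained by applying \eqref{eq_truncation} to $L(q,v,\zeta(z))$. Here $\zeta$ is smooth, $\zeta(z)=z$ for $|z|\leq r$, and $\zeta'$ has compact support and values in $[0,1]$. For large $a$, the Lagrangian $L^r$ is uniformly convex in $v$, and it satisfies $|L^r_z|\leq\kappa$ and $L^r(q,v,0)\geq|v|-b$ over $C$. It equals $L$ for $|v|,|z|\leq r$, and it equals $a|v|^2$ plus a constant for $|v|\geq3r$. Its action $\A^r$ is defined and continuous on the curves in $C$ of Sobolev class $H^1$.

Along any such curve, $\dot z\geq|\dot q|-b-\kappa|z|$. Apply Gronwall's inequality forwards from $0$ and backwards from $T$, and then integrate. We find a number $N(c)$, independent of $r$, such that
\begin{equation}\label{eq_apriori}
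 \A^r(q)\leq c\quad\Longrightarrow\quad\max|z|\leq N(c)\ \text{ and }\ \int_0^T|\dot q|\,\dd t\leq N(c).
\end{equation}

Suppose in addition that $q$ is critical for $L^r$, and that $r>N(c)+N(c)/T$. On a set of positive measure $|\dot q|\leq N(c)/T$. Since $\mu E_{L^r}$ is constant and $|L_z^r|\leq\kappa$, the energy of $q$ is bounded above by a number $E_*(c)$ independent of $r$. By convexity and superlinearity, if $r$ is large then $E_L>E_*(c)$ for $|v|=r$ and $|z|\leq N(c)$. Moreover, $E_{L^r}$ increases along rays in each tangent space. Hence $|\dot q|<r$. So, for $r$ large in terms of $c$, every critical curve of $L^r$ with action at most $c$ is critical for $L$, with the same action.

\smallskip
\emph{Step 2: a minimax value.}
By the independence of the active differentials, the iterated double
\[
 M=\{(q,w)\in Q\times\RR^m:w_j^2=h_j(q)\text{ for all }j\}
\]
is a closed $n$-manifold, which projects onto $C$. The lifts of $q_1$ and $q_2$ with all $w_j\geq0$ lie in the same component. Let $\mathcal P$ be the space of continuous paths $[0,T]\to M$ between them. We use two classical facts.
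\begin{itemize}
\item The space $\mathcal P$ has the homotopy type of a CW complex \cite[\S17]{Milnor}. By smoothing, each homology class is represented by a cycle of smooth paths that is continuous in the $C^1$ topology.
\item The total homology $H_*(\mathcal P;\mathbb Z_2)$ is infinite-dimensional. If the component of $M$ has infinite fundamental group, then $\mathcal P$ has infinitely many components. Otherwise, apply to the universal cover Serre's theorem that the loop space of a closed simply connected manifold of positive dimension has nonzero homology in infinitely many degrees \cite[Chapter IV]{Serre}.
\end{itemize}

Let $\mathcal P^1$ consist of the paths $(q,w)\in\mathcal P$ with $q\in H^1$, with the distance $\|q-\tilde q\|_{H^1}+\|w-\tilde w\|_\infty$. Let $\mathcal P^1_N$ be the subset where $q$ has length at most $N$. Reparametrization proportionally to $\int(1+|\dot q|)\,\dd t$ is a continuous map $\mathcal P^1_N\to\mathcal P$. It is homotopic to the inclusion, by linear interpolation of the parameters. The reparametrized curves $q$ are uniformly Lipschitz. The corresponding $w_j$ are equicontinuous, because they are continuous and $|w_j|=\sqrt{h_j(q)}$. Thus the image of this map is relatively compact. It follows that $H_*(\mathcal P^1_N;\mathbb Z_2)$ has finite-dimensional image in $H_*(\mathcal P;\mathbb Z_2)$.

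Given $c_0\in\RR$, choose a class $\alpha$ outside this image for $N=N(c_0)$. Represent it by a cycle of smooth paths as above, and let $c_1$ be the maximum of $\A$ on this cycle. Fix $r$ so large that $\A^r=\A$ on the cycle and that the conclusion of Step 1 holds for $c_1$. Put
\[
 c=\inf_\Sigma\max_\Sigma\A^r,
\]
where $\Sigma$ runs over the singular cycles of $\mathcal P^1$ that represent $\alpha$ in $\mathcal P$. By \eqref{eq_apriori}, $c_0\leq c\leq c_1$. It remains to show that $L^r$ has a critical curve of action $c$. From now on we write $L$ and $\A$ for $L^r$ and $\A^r$, and constants may depend on $r$ and $c$.

\smallskip
\emph{Step 3: compactness.}
Let $\mathcal V$ be the space of pairs $Y=(\theta,X)$ defining ambient variations. By quadratic growth, formula \eqref{eq_first} for $\dd\A_q(Y)$ is valid for $q\in H^1$ and is continuous in $q$. Let $(q_k)$ be a sequence of $H^1$ curves in $C$ with the prescribed endpoints, such that
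\begin{equation}\label{eq_PS}
 \A(q_k)\to c,\qquad \dd\A_{q_k}(Y)\to0\quad\text{for each }Y\in\mathcal V .
\end{equation}
We show that a subsequence converges in $H^1$ to a critical curve. We pass to subsequences without further mention.

The $q_k$ are bounded in $H^1$, so they converge to a curve $q$ uniformly and weakly in $H^1$. The $z_k$ are bounded in $W^{1,1}$, so they converge almost everywhere. The $\mu_k$ converge uniformly and lie between $e^{-\kappa T}$ and $e^{\kappa T}$. By \eqref{eq_PS} with $X=0$, the measures $\mu_kE_L(\chi_k)\,\dd t$ converge weakly on $[0,T]$ to a constant multiple of $\dd t$. Since $|v|^2\leq K(E_L+K)$, the weak limit of $|\dot q_k|^2\,\dd t$ is at most $K\,\dd t$. In particular, $q$ is Lipschitz.

Let $I$ be a compact interval that $q$ maps into an adapted chart. On $I$ we have
\[
 \mu_kp_k\rightharpoonup\bar p\ \text{ in }L^2,\qquad
 \mu_kL_q(\chi_k)\,\dd t\rightharpoonup\bar f\,\dd t,\qquad
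 \mu_k\,p_k\cdot\dot q_k\,\dd t\rightharpoonup\eta\,\dd t .
\]
The functions $\bar f$ and $\eta$ are bounded, because the last two sequences are dominated by $K(1+|\dot q_k|^2)\,\dd t$.

Let $F$ be a value of $D_{q(t)}$, and write $q=x+y$ as before. On the open set of interior times where $F\subset D_{q(t)}$, test \eqref{eq_PS} with localized constant fields in $F$ and with the localized position field. In the limit, in the sense of distributions,
\[
 \frac{\dd}{\dd t}\,\bar p|_F=\bar f|_F,\qquad \frac{\dd}{\dd t}(\bar p\cdot q)=\bar f\cdot q+\eta .
\]
Hence $\bar p\cdot y$ has a locally Lipschitz representative there, with derivative $\bar f\cdot y+\eta-\bar p\cdot\dot x$. On the subset $\{t:D_{q(t)}=F\}$ we have $y=0$. So, almost everywhere on this subset, that derivative vanishes and $\dot x=\dot q$. As there are finitely many $F$, we obtain $\eta=\bar p\cdot\dot q$ almost everywhere on $I$.

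Put $\hat p_k=L_v(q_k,\dot q,z_k)$. Then $\mu_k\hat p_k$ converges strongly in $L^2(I)$, and uniform convexity gives
\[
 \frac1K\int_I|\dot q_k-\dot q|^2\,\dd t\leq\int_I\mu_k(p_k-\hat p_k)\cdot(\dot q_k-\dot q)\,\dd t\longrightarrow\int_I(\eta-\bar p\cdot\dot q)\,\dd t=0 .
\]
Finitely many such intervals cover $[0,T]$, so $q_k\to q$ in $H^1$. The limit has action $c$ and satisfies (b). By Theorem \ref{thm_main}, it is critical.

\smallskip
\emph{Step 4: deformation.}
Suppose that no critical curve has action $c$. Let $Y_i=(\theta_i,X_i)$, $i\geq1$, be dense in $\mathcal V$ for the $C^1$ norm over $[0,T]\times C$. On $\{\A\leq c+1\}$ we have $|\dd\A_q(Y)|\leq K\|Y\|_{C^1}$. By Step 3, there is therefore an integer $k\geq1$ such that the vector
\[
 \nu(q)=\big(\dd\A_q(Y_1),\dots,\dd\A_q(Y_k)\big)
\]
satisfies $|\nu(q)|^2\geq1/k$ whenever $|\A(q)-c|\leq1/k$.

For small $\lambda\in\RR^k$ and $(q,w)\in\mathcal P^1$, put $c_t=\mathrm{id}+\sum_i\lambda_i\theta_i$. Let $c_q(\tau)$ be the image of $q(\tau)$ under the time-one flow of $\sum_i\lambda_iX_i(\tau,\cdot)$, with $\tau$ frozen. This flow preserves every stratum. Hence the functions $\sgn(w_j)\sqrt{h_j(c_q)}$ are continuous and lift $c_q$ to $M$. Composing the lifted path with $c_t^{-1}$ defines $\Phi_\lambda(q,w)\in\mathcal P^1$. The map $\Phi$ is jointly continuous, and $\Phi_0$ is the identity.

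The derivatives of order at most two of the right-hand side of \eqref{eq_Z} with respect to $(\lambda,Z)$ are bounded by $K(1+|\dot q|^2)$. This function is bounded in $L^1$ on $\{\A\leq c+1\}$. By Gronwall's inequality, on that set,
\[
 \A(\Phi_\lambda(q,w))\leq\A(q)+\lambda\cdot\nu(q)+K|\lambda|^2 .
\]
Take $\lambda=-\varepsilon\nu(q)$, with $\varepsilon>0$ small and fixed. We obtain a continuous map from $\{\A\leq c+1\}$ to $\mathcal P^1$, homotopic to the inclusion, that lowers the action by at least $\varepsilon|\nu(q)|^2/2$. Apply it to a cycle representing $\alpha$ on which $\A<c+\min\{1/k,\varepsilon/(2k)\}$. The image represents $\alpha$ and lies in $\{\A<c\}$. This contradicts the definition of $c$.
\end{proof}

\begin{remark}
Theorem \ref{thm_existence} does not assert that $\lambda_j\geq0$, and a critical curve may adhere to a concave wall. This cannot be avoided in general: there are smooth non-convex tables with pairs of points joined by no elastic bounce trajectory (see \cite{Marino}).
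\end{remark}

\section{Case Study: Convex billiard with nonlinear dissipation}\label{sec_billiard}

Let $C\subset\RR^n$, $n\geq2$, be a compact convex body whose boundary is smooth and has positive principal curvatures. Consider
\[
 L(q,\dot q,z)=\tfrac12|\dot q|^2-V(q)-\Gamma(z),
\]
where $V$ and $\Gamma$ are smooth and $\gamma=\Gamma'$ is bounded. The circular and elliptical billiards of \cite{source} correspond to $V=0$ and constant $\gamma$. Away from the wall, \eqref{eq_herglotz} reads
\begin{equation}\label{eq_billiard}
 \ddot q=-\nabla V(q)-\gamma(z)\,\dot q,\qquad \dot z=L .
\end{equation}
On the wall, only the tangential part of the first equation is imposed. For instance, in the unit disk with $V=0$, the sliding motion $q=(\cos\phi,\sin\phi)$ with $\ddot\phi=-\gamma(z)\dot\phi$ is critical. Its reaction points inwards and has magnitude $\dot\phi^2$.

\begin{proposition}
For all $T>0$ and $z_0\in\RR$, any two interior points of $C$ are joined in time $T$ by infinitely many motions that solve \eqref{eq_billiard} except at finitely many transversal specular reflections.
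\end{proposition}

\begin{proof}
Theorem \ref{thm_existence} gives critical curves whose actions tend to infinity, so their maximal speeds also tend to infinity. By Theorem \ref{thm_main}, $\frac12|\dot q|^2+V$ is Lipschitz, with derivative $-\gamma|\dot q|^2$. Gronwall's inequality then gives $\max|\dot q|\leq K(1+\min|\dot q|)$. It thus suffices to study a critical curve whose speed is large at all times.

Let $h$ be the distance to $\partial C$, which is smooth near the wall, and write $h$ also for $h(q(t))$. At a contact time, \eqref{eq_impact} and $h\geq0$ show that the tangential velocity is continuous and that $\dot h^+=-\dot h^-\geq0$. If $\dot h^+>0$, the contact is an isolated specular reflection. Let $S$ be the set of the remaining contact times. It is closed, since $\dot h^2$ is continuous near the wall.

Put $k=-\nabla^2h(\dot q,\dot q)+\nabla V\cdot\nabla h$. The Hessian $\nabla^2h$ annihilates $\nabla h$, so $k$ has no jumps. At $t_0\in S$ the velocity is large and tangent to the wall. Hence $k$ is bounded below by a positive constant near $t_0$. As is customary for gliding rays (compare \cite[Section 24.3]{Hormander}), consider $W=\dot h^2+2kh$ near $t_0$. By Theorem \ref{thm_main}, $W$ is $\SBV$ without jumps, and so it is absolutely continuous.

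Where $h>0$, we have $\ddot h=-k-\gamma\dot h$ and $\dot k$ is bounded. There $\dot W=-2\gamma\dot h^2+2\dot kh$. Almost everywhere on $\{h=0\}$, we have $W=\dot W=0$. Thus $|\dot W|$ is bounded by a constant multiple of $W$, and $W$ vanishes near $t_0$. So $S$ is also open. Since $0\notin S$, it is empty. The contact times therefore form a compact set of isolated points, which is finite.
\end{proof}

For conservative systems in convex domains, multiplicity results of this kind go back to Degiovanni \cite{Degiovanni}.

\section{Conclusions and Future work}\label{sec_conclusions}

For positive definite Lagrangians, the nonsmooth Herglotz principle needs no prior information on how a curve meets the walls. Stationarity yields one-sided velocities, a uniform bound on the total impulse, the Herglotz equations along each stratum, and the impact law at every contact. On compact regions with corners, and under standard growth conditions, the principle has infinitely many solutions with prescribed endpoints.

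The following questions are not settled here.
\begin{itemize}
\item Does \eqref{eq_total} hold at conical points with curved cross-section, which are not locally polyhedral?
\item For which regions with corners do the curves of Theorem \ref{thm_existence} satisfy the sign condition of Proposition \ref{prop_unilateral}?
\item Is there a discrete version of \eqref{eq_claim} that gives convergence of variational collision integrators through accumulating impacts?
\end{itemize}

\end{document}
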